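# Divergence without Smoothing and Tight Complexity of a Block Coordinate Forward-Backward Algorithm for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Pesquet and Repetti apply their Block Coordinate Variable Metric Forward-Backward algorithm to a phase retrieval criterion smoothed by a parameter $\delta>0$. Their metric and stepsizes do not involve $\delta$, and the one-block version of the method converges when $\delta=0$. We show that smoothing nevertheless cannot be removed. We give an explicit instance with six real unknowns, five complex-valued measurements, a quadratic penalty and two blocks. On this instance, for every constant stepsize in $(0,2)$, some starting point leads the unsmoothed cyclic algorithm to accumulate on a whole circle of noncritical points. With real measurements and a differentiable penalty, the unsmoothed iterates always converge, but possibly to a noncritical point. For $\delta>0$, with the other parameters fixed and a bounded initial objective gap, the worst-case number of iterations needed to reach an $\varepsilon$-critical point has the exact order $\delta^{-1}\varepsilon^{-2}$. With one block, it is $O(\varepsilon^{-2})$ uniformly in $\delta$.

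## 1 Introduction

The subject of this paper is the regularized phase retrieval problem

$$\text{Find}\quad \widehat x\in\operatorname{Argmin}\,(G_\delta:=F-H_\delta+R),\tag{1}$$

where, for given $T\in\mathbb C^{S\times N}$, $z\in[0,+\infty)^S$ and $\delta\ge0$,

$$(\forall x\in\mathbb R^N)\quad F(x):=\tfrac12\|Tx\|^2+\tfrac12\|z\|^2,\qquad H_\delta(x):=\sum_{s=1}^Sz_s\big(|[Tx]_s|^2+\delta^2\big)^{1/2},$$

and $R$ is a separable convex penalty. For $\delta=0$, $F-H_0=\frac12\||Tx|-z\|^2$ is the usual amplitude criterion.

Split $x$ into blocks $x^{(1)},\dots,x^{(J)}$ and write $R(x)=\sum_jR_j(x^{(j)})$. Applied to (1), the *Block Coordinate Variable Metric Forward-Backward* (BC-VMFB) algorithm of Chouzenoux, Pesquet and Repetti [6, Sec. 4] reads

$$\begin{aligned}&\text{For }\ell=0,1,\dots\\&\quad\left|\begin{aligned}&\text{Choose }j=j_\ell\in\{1,\dots,J\}\text{ and set }g_\ell=g_\delta(x_\ell),\\&x_{\ell+1}^{(j)}=\operatorname*{argmin}_y\ R_j(y)+\langle\nabla_jF(x_\ell)-g_\ell^{(j)},y\rangle+\tfrac1{2\gamma_\ell}\|y-x_\ell^{(j)}\|_{A_j}^2,\\&\text{Keep the other blocks unchanged.}\end{aligned}\right.\end{aligned}\tag{2}$$

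Here the $A_j$ are diagonal matrices depending only on $T$. With the convention $0/0=0$,

$$g_\delta(x):=\operatorname{Re}\Big\{T^*\Big(z_s[Tx]_s\big/(|[Tx]_s|^2+\delta^2)^{1/2}\Big)_{1\le s\le S}\Big\}\in\partial H_\delta(x).$$

For $\delta>0$, the iterates have finite length and converge to a critical point [6]. As in related works [4, 5], the proof relies on the Kurdyka-Łojasiewicz (KL) inequality and on a Lipschitz gradient. The Lipschitz constant is here of order $1/\delta$. Lemma 3.2 and inequality (28) of [6] then give an $\varepsilon$-critical point within $O(\delta^{-2}\varepsilon^{-2})$ iterations.

There are reasons to suspect that $\delta$ is only needed by the proof. The majorants behind (2) remain valid for $\delta=0$, and $G_0$ is semi-algebraic. Without block alternation, convergence is known for Fienup's method with convex semi-algebraic priors [11], and for proximal difference-of-convex methods with a nonsmooth concave term [8]. With uniformly random blocks, complexity bounds hold without smoothness of that term [9].

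Known counterexamples do not settle the question. Those in [3, 12] concern exact block minimization of specially built functions. The spiral in [1] violates the KL inequality, and the examples in [14] concern splitting methods with variable smoothing. The convergence theory in [13] does not apply either, since it requires majorants that depend continuously on the iterate.

We prove the following results.

- For $\delta=0$, Algorithm (2) can diverge with two blocks, the cyclic rule and any constant stepsize in $(0,2)$, on one explicit instance (Theorem 3.1). On that instance, the length of the smoothed trajectory tends to infinity as $\delta\to0$.
- Divergence is impossible if $T$ is real and $R$ is differentiable. The limit can still be noncritical for an open set of starting points (Proposition 3.1).
- For $\delta>0$, the factor $\delta^{-2}$ can be lowered to $\delta^{-1}$, and no further (Theorem 4.1).

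The starting points in Theorems 3.1 and 4.1 are specially chosen, and we make no claim about random initialization.

Section 2 states the assumptions and a descent property. Section 3 treats the unsmoothed algorithm, and Section 4 the smoothed one.

## 2 Considered Optimization Method

### 2.1 Analysis background

We write $\|x\|_A^2=\langle x,Ax\rangle$. We identify $\mathbb C$ with $\mathbb R^2$, so that gradients with respect to complex variables refer to the scalar product $\operatorname{Re}(\overline ab)$.

**Definition 2.1.** *A point $x$ is* critical *if $0\in\nabla F(x)+\partial R(x)-\partial H_\delta(x)$.*

For $\delta>0$, this is the usual notion. For $\delta=0$, it is weaker than criticality in the limiting or Clarke sense, so our negative results also hold for these notions.

We use the KL inequality in the following form [2]. Let $\Psi$ be semi-algebraic and continuous on its closed domain, let $\overline\Psi\in\mathbb R$, and let $\mathcal B$ be bounded. Then there exist $C>0$ and $\theta\in(0,1)$ such that

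$$|\Psi(x)-\overline\Psi|^\theta\le C\operatorname{dist}(0,\partial\Psi(x))\tag{3}$$

for every $x\in\mathcal B$ with $\Psi(x)$ close enough to $\overline\Psi$.

### 2.2 Assumptions

We work throughout in the setting of [6, Sec. 4].

**Assumption 2.1.**

(i) *$R(x)=\sum_n\vartheta_n|[x]_n-\overline\omega_n|^{\pi_n}$ on a product of nonempty closed intervals $I_n$, and $R=+\infty$ elsewhere. Here $\vartheta_n>0$, $\overline\omega_n\in\mathbb R$ and $\pi_n\in\mathbb N^*$. Moreover, $x_0\in\operatorname{dom}R$.*

(ii) *No column of $T$ is zero, and the $A_j$ are the diagonal blocks of the diagonal matrix $A$ with entries*

$$A_{nn}=\sum_s\Big(|\operatorname{Re}T_{sn}|\sum_{n'}|\operatorname{Re}T_{sn'}|+|\operatorname{Im}T_{sn}|\sum_{n'}|\operatorname{Im}T_{sn'}|\Big).\tag{4}$$

(iii) *For some $K\ge J$, each block is updated in any $K$ consecutive iterations.*

(iv) *For every $\ell$, $0<\underline\gamma\le\gamma_\ell\le\overline\gamma<2$.*

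Then $G_\delta$ is coercive, and $\|Tx\|^2\le\|x\|_A^2$ for every $x$ [6, Prop. 4.1]. We will need the following special case of [6, Thm. 3.1].

**Theorem 2.1.** *Let $f$ be a semi-algebraic function with a Lipschitz gradient. Suppose that $f+R$ is coercive and that*

$$(\forall x,x')\quad f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_A^2.$$

*If $\nabla F(x_\ell)-g_\ell$ is replaced by $\nabla f(x_\ell)$ in (2), the iterates have finite length and converge to a zero of $\nabla f+\partial R$.*

This applies to $f=F-H_\delta$ whenever $\delta>0$.

### 2.3 Descent property

Set $d_\ell=x_{\ell+1}-x_\ell$ and $c=(1/\overline\gamma-1/2)\min_nA_{nn}>0$.

**Lemma 2.1.** *For every $\delta\ge0$ and every $\ell$,*

$$G_\delta(x_\ell)-G_\delta(x_{\ell+1})\ge c\|d_\ell\|^2+B_\ell,$$

*where $B_\ell:=H_\delta(x_{\ell+1})-H_\delta(x_\ell)-\langle g_\ell,d_\ell\rangle\ge0$.*

*Proof.* With $j=j_\ell$, the optimality condition in (2) is

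$$p_\ell:=g_\ell^{(j)}-\nabla_jF(x_\ell)-\gamma_\ell^{-1}A_jd_\ell^{(j)}\in\partial R_j(x_{\ell+1}^{(j)}).\tag{5}$$

Convexity gives $R(x_{\ell+1})-R(x_\ell)\le\langle p_\ell,d_\ell^{(j)}\rangle$. We also have $F(x_{\ell+1})-F(x_\ell)\le\langle\nabla F(x_\ell),d_\ell\rangle+\frac12\|d_\ell\|_A^2$. Hence, whatever the vector $g_\ell$ is,

$$(F+R)(x_{\ell+1})-(F+R)(x_\ell)\le\langle g_\ell,d_\ell\rangle-c\|d_\ell\|^2.\tag{6}$$

This is the stated inequality, and $B_\ell\ge0$ because $g_\ell\in\partial H_\delta(x_\ell)$. ∎

## 3 Convergence Analysis without Smoothing

### 3.1 An instance with six unknowns

Write $x\in\mathbb R^6$ as $(a,b,w)\in\mathbb C^3$, and let

$$\begin{gathered}Tx=\big(a-b,\ \ a+w,\ \ b+iw,\ \ b-2i(a-b),\ \ w\big),\qquad z=\big(1,0,0,0,\tfrac92\big),\\R(x)=\tfrac12|a|^2+\tfrac12|b|^2+\tfrac34|w|^2.\end{gathered}\tag{7}$$

If $a\ne b$ and $w\neq0$, then $G_0$ is differentiable at $x$, with

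$$\begin{aligned}\nabla_aG_0&=7(a-b)+(2+2i)b+w-\frac{a-b}{|a-b|},\\\nabla_bG_0&=8(b-a)+(3-2i)a+iw-\frac{b-a}{|b-a|},\\\nabla_wG_0&=\frac92\Big(w-\frac w{|w|}\Big)+a-ib.\end{aligned}\tag{8}$$

We study the sweep $(a,b,w)\mapsto(a^+,b^+,w^+)$ given by

$$\begin{aligned}a^+&=a-\mu_1^{-1}\nabla_aG_0(a,b,w),\\w^+&=w-\mu_3^{-1}\nabla_wG_0\big(a+\sigma(a^+-a),b,w\big),\\b^+&=b-\mu_2^{-1}\nabla_bG_0(a^+,b,w^+),\end{aligned}\tag{9}$$

where

$$\sigma\in\{0,1\},\qquad\mu_1\ge7,\qquad\mu_2\ge8,\qquad\mu_3\ge3,\qquad\mu_1\le36\mu_3.\tag{10}$$

The case $\sigma=0$ corresponds to the two blocks $(a,w)$ and $b$. The case $\sigma=1$ corresponds to the three blocks $a$, $w$, $b$. The sweep commutes with multiplication by complex numbers of modulus one.

Formula (4) gives the weight $14$ to both real coordinates of $a$, $19$ to those of $b$, and $5$ to those of $w$. By (5), a cycle of Algorithm (2) with constant stepsize $\gamma$ is therefore (9) with

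$$\mu_1=14/\gamma+1,\qquad\mu_2=19/\gamma+1,\qquad\mu_3=5/\gamma+3/2.\tag{11}$$

These values satisfy (10) for every $\gamma\in(0,2)$.

The idea of the construction is as follows. Near $(0,0,1)$, $\nabla_aG_0$ is small if $a-b$ points in the direction $1$, and $\nabla_bG_0$ is small if $b-a$ points in the direction $i$. We look for a trajectory on which each update leaves $a-b$ in the direction that nearly cancels the next partial gradient. Then $a$ and $b$ tend to zero only like $1/k$, and the rotations they induce on $w$ are not summable.

### 3.2 Local description of a sweep

The map (9) is singular at $a=b$. We remove the singularity by prescribing the value of $a-b$ *after* the sweep, and solving for its value before the sweep.

Set $m_1=\mu_1-7\ge0$, $m_2=\mu_2-8\ge0$ and $\omega=1/\mu_3$. The data are $v=(X,Y,\xi)\in\mathbb R^3$ and $y\in\mathbb C$. The unknowns are real numbers $r_1,r_2,\phi_1,\phi_2$. Define

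$$\begin{gathered}a=X+iY,\qquad w=1+\xi,\qquad e_1=\exp(i\phi_1),\qquad e_2=i\exp(i\phi_2),\\b=a-r_1e_1,\qquad a^+=b-r_2e_2,\\w^+=w-\omega\big(\tfrac92\xi+a+\sigma(a^+-a)-ib\big),\qquad u=w^+/|w^+|,\qquad b^+=a^+-uy.\end{gathered}\tag{12}$$

Consider the equations

$$(1+m_1r_1)e_1=w+(2+2i)b-\mu_1r_2e_2,\tag{13}$$

$$(1+m_2r_2)e_2=iw^++(3-2i)a^+-\mu_2uy.\tag{14}$$

If $r_1,r_2,w>0$, substitution in (8) shows that (13)–(14) hold exactly when (9) maps $(a,b,w)$ to $(a^+,b^+,w^+)$. We describe the new point, rotated by $\overline u$, by $v'=(X',Y',\xi')$, where

$$X'+iY'=\overline ua^+,\qquad\xi'=|w^+|-1.$$

We will also use the linear forms

$$L_1(v)=2X-2Y+\xi,\qquad L_2(v)=-2X+3Y+\xi,\qquad L_3(v)=X+Y+\tfrac92\xi.$$

They are the partial derivatives of the positive semidefinite form

$$q(v)=\tfrac1{18}(4X-5Y)^2+\tfrac1{36}(2X+2Y+9\xi)^2.$$

The kernel of $q$ is spanned by $v_*=(5,4,-2)$, and

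$$5L_1+4L_2-2L_3=0.\tag{15}$$

**Lemma 3.1.** *Suppose that (10) holds. Near the origin, (13)–(14) define $r_1,r_2,\phi_1,\phi_2$ and $v'=:\Phi(v,y)$ as analytic functions of $(v,y)$ vanishing at $(0,0)$. Moreover:*

(i) *If $f$ is any of $\Phi$, $r_1$, $r_2$, then*

$$f(v,y)-f(v,0)=O\big(|\operatorname{Im}y|+|y|(\|v\|+|y|)\big).$$

(ii) *Let $D$ be the differential of $\Phi(\cdot,0)$ at $0$. Then $Dv_*=v_*$. There is a $D$-invariant plane $E$, complementary to $\mathbb Rv_*$, on which $D$ is a strict contraction for the norm $\sqrt q$.*

(iii) *The differentials of $r_1(\cdot,0)$ and $r_2(\cdot,0)$ at $0$ vanish on $v_*$.*

*Proof.* The equations hold when all data and unknowns are zero. Linearizing the definition of $v'$, the real part of (13) and the imaginary part of (14) gives

$$\begin{gathered}X'=X-r_1,\qquad Y'=Y-r_2,\qquad\xi'=\xi-\omega L_3(X-\sigma r_1,Y,\xi),\\(m_1+2)r_1=L_1(X,Y,\xi),\qquad(m_2+3)r_2=L_2(X',Y,\xi')-\mu_2\operatorname{Im}y.\end{gathered}\tag{16}$$

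These relations determine $r_1$ and then $r_2$. The two remaining linearized equations express $\phi_1$ and $\phi_2$ in terms of $(v,y,r_1,r_2)$. The implicit function theorem therefore applies.

Since $\operatorname{Re}y$ is absent from (16), (i) holds. Since the $L_p$ vanish on $v_*$, we obtain (iii) and $Dv_*=v_*$.

By (16), $D$ is a sweep of block gradient steps on $q$, with inverse stepsizes $m_1+2$, $\mu_3$ and $m_2+3$ for $X$, $\xi$ and $Y$. A block step $d$ with metric $P$ decreases $q$ by $\langle d,(P-\frac12Q)d\rangle$, where $Q$ is the Hessian of $q$ in that block. For the blocks $(X,\xi)$ and $Y$, the matrix $P-\frac12Q$ equals

$$\begin{pmatrix}m_1+1&-1/2\\-1/2&\mu_3-9/4\end{pmatrix}\quad\text{and}\quad m_2+\tfrac32,$$

respectively. Both are positive definite by (10). When $\sigma=1$, only the diagonal entries of the first matrix occur.

Thus $q(Dv)<q(v)$ unless all the steps vanish, that is, unless $v\in\mathbb Rv_*$. By compactness, $D$ induces a strict contraction of $\mathbb R^3/\mathbb Rv_*$ for $\sqrt q$. The eigenvalue $1$ is therefore algebraically simple, and (ii) holds with $E$ the range of $\mathrm I-D$. ∎

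Solutions of (13)–(14) describe the algorithm only when $r_1$ and $r_2$ are positive. Along $v_*$, their signs are decided at second order.

**Lemma 3.2.** *Suppose that (10) holds. There exist $\widetilde v\in E$ and positive numbers $\kappa,\rho_1,\rho_2$ such that the curve $V(t)=tv_*+t^2\widetilde v$ satisfies*

$$\Phi(V(t),0)=V(t-\kappa t^2)+O(t^3),\qquad r_p(V(t),0)=\rho_pt^2+O(t^3)\quad(p=1,2).\tag{17}$$

*Proof.* Let $\Phi_2$ be the quadratic term of $\Phi(\cdot,0)$. Since $\mathrm I-D$ is invertible on $E$, we can write

$$\Phi_2(v_*)=-\kappa v_*+(\mathrm I-D)\widetilde v$$

with $\kappa\in\mathbb R$ and $\widetilde v\in E$. Together with Lemma 3.1(iii), this gives (17) for some real $\rho_1,\rho_2$. It remains to determine the signs.

Evaluate (12) at $(V(t),0)$. Then $e_1=1+O(t)$ and $e_2=i+O(t)$, while $a$, $b$ and $a^+$ all equal $(5+4i)t+O(t^2)$. Hence

$$\operatorname{Im}w^+=\omega t+O(t^2),\qquad u=1+i\omega t+O(t^2).$$

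Put $a'=X'+iY'$. By (17), $a'=a-\kappa(5+4i)t^2+O(t^3)$. The identity $r_1e_1+r_2e_2=a-ua'$ then yields $\rho_1+i\rho_2=(\kappa-i\omega)(5+4i)$, that is,

$$\rho_1=5\kappa+4\omega,\qquad\rho_2=4\kappa-5\omega.\tag{18}$$

We now take moduli in three equations, using

$$|1+\zeta|=1+\operatorname{Re}\zeta+\tfrac12(\operatorname{Im}\zeta)^2+O(|\zeta|^3).$$

The right-hand side of (13) is $1+\zeta$, with $\operatorname{Re}\zeta=(L_1(\widetilde v)-2\rho_1)t^2+O(t^3)$ and $\operatorname{Im}\zeta=18t+O(t^2)$. Therefore

$$L_1(\widetilde v)=(m_1+2)\rho_1-162.$$

The right-hand side of (14) is $iu(1+\zeta)$ with $\zeta=\xi'-i(3-2i)a'$. Here $\operatorname{Re}\zeta=L_2(v')=L_2(\widetilde v)t^2+O(t^3)$ and $\operatorname{Im}\zeta=-23t+O(t^2)$. Therefore

$$L_2(\widetilde v)=m_2\rho_2-\tfrac{529}2.$$

Finally, $\operatorname{Re}w^+=1+\xi-\omega(L_3(\widetilde v)-\sigma\rho_1)t^2+O(t^3)$, whereas (17) gives $|w^+|=1+\xi+2\kappa t^2+O(t^3)$. Therefore

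$$L_3(\widetilde v)=\sigma\rho_1+\tfrac\omega2-2\mu_3\kappa.$$

Inserting these three values in (15), we obtain

$$(5m_1+10-2\sigma)\rho_1+4m_2\rho_2+4\mu_3\kappa=1868+\omega.\tag{19}$$

Suppose that $\rho_2\le0$. Then (18) gives $\kappa\le5\omega/4$ and $\rho_1\le41\omega/4$. Since $0<5m_1+10-2\sigma\le5\mu_1$, the left-hand side of (19) is at most

$$\tfrac{205}4\,\mu_1/\mu_3+5\le1850,$$

a contradiction. Thus $\rho_2>0$, and (18) gives $\kappa>0$ and $\rho_1>0$. ∎

### 3.3 Divergence theorem

**Theorem 3.1.** *Consider instance (7) with $\delta=0$. For all parameters satisfying (10), there is a starting point from which the sweeps (9) have the following properties.*

(i) *$G_0$ is differentiable at every iterate, including the intermediate ones.*

(ii) *The set of cluster points is the circle $\mathcal C=\{(0,0,w):|w|=1\}$.*

(iii) *No point of $\mathcal C$ is critical.*

*In particular, this holds for Algorithm (2) with the two blocks $(a,w)$ and $b$, the cyclic rule, the metric (4) and any constant stepsize $\gamma\in(0,2)$.*

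*Proof.* The value $y$ prescribed at one sweep must equal the value $r_1e_1$ found at the next one. We obtain this consistency from a fixed point theorem.

Let $t_k=1/(\kappa k)$, so that $t_{k+1}=t_k-\kappa t_k^2+O(t_k^3)$. For a large integer $k_0$, set

$$\mathcal Y=\prod_{k>k_0}\big\{y\in\mathbb C:\ |y|\le t_k^{7/4},\ |\operatorname{Im}y|\le t_k^{5/2}\big\}.$$

This set is convex, and it is compact in the product topology. Given $(y_k)\in\mathcal Y$, define

$$v_{k_0}=V(t_{k_0}),\qquad v_{k+1}=\Phi(v_k,y_{k+1}).$$

There is a unique decomposition $v_k=V(\tau_k)+\eta_k$ with $\tau_k\in\mathbb R$ and $\eta_k\in E$. We claim that, if $k_0$ is large enough, the sequence is well defined and

$$(\forall k\ge k_0)\qquad|\tau_k-t_k|\le t_k^{5/4},\qquad\sqrt{q(\eta_k)}\le t_k^{9/4}.\tag{20}$$

All implied constants below are independent of $k$, $k_0$ and $(y_k)$.

The bounds hold at $k_0$. Suppose that they hold at $k$. By Lemma 3.1(i), replacing $y_{k+1}$ by $0$ changes $\Phi(v_k,y_{k+1})$ by $O(t_k^{5/2})$. Moreover,

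$$\Phi(v_k,0)=\Phi(V(\tau_k),0)+D\eta_k+O(t_k\|\eta_k\|).$$

Using (17) and projecting on $\mathbb Rv_*$ and $E$, we get

$$\tau_{k+1}=\tau_k-\kappa\tau_k^2+O(t_k^{5/2}),\qquad\eta_{k+1}=D\eta_k+O(t_k^{5/2}).$$

Since $D$ is a strict contraction on $E$ and $t_{k+1}/t_k\to1$, the second bound in (20) holds at $k+1$ for large $k_0$. For the first bound, note that

$$\tau_{k+1}-t_{k+1}=(\tau_k-t_k)\big(1-\kappa(\tau_k+t_k)\big)+O(t_k^{5/2}).$$

Hence, again for large $k_0$,

$$|\tau_{k+1}-t_{k+1}|\le t_k^{5/4}\Big(1-\frac2k+O(k^{-5/4})\Big)\le t_k^{5/4}\Big(1-\frac5{4k}\Big)\le t_{k+1}^{5/4}.$$

This proves (20).

Attach the index $k$ to the quantities in (12) evaluated at $(v_k,y_{k+1})$. Lemma 3.1(i), (17) and (20) give

$$r_{p,k}=\rho_pt_k^2+O(t_k^{9/4})>0\quad(p=1,2),\qquad e_{1,k}=1+O(t_k).\tag{21}$$

Thus $\widehat y_k:=r_{1,k}e_{1,k}$ satisfies $|\widehat y_k|=O(t_k^2)$ and $|\operatorname{Im}\widehat y_k|=O(t_k^3)$. For large $k_0$, the map $(y_k)_{k>k_0}\mapsto(\widehat y_k)_{k>k_0}$ therefore sends $\mathcal Y$ into itself. It is continuous, because each $\widehat y_k$ depends continuously on finitely many coordinates. By the Schauder-Tychonoff theorem, it has a fixed point, which we now fix.

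Let $\zeta_k=(a_k,b_k,w_k)$. By (21), the sweep (9) maps $\zeta_k$ to

$$(a_k^+,\ a_k^+-u_ky_{k+1},\ w_k^+)=u_k\,(a_{k+1},\ a_{k+1}-\widehat y_{k+1},\ w_{k+1})=u_k\zeta_{k+1}.$$

Set $\alpha_{k_0}=0$ and $\alpha_{k+1}=\alpha_k+\arg u_k$. Since (9) commutes with rotations, $(\exp(i\alpha_k)\zeta_k)_{k\ge k_0}$ is a trajectory of (9). Property (i) follows from $r_{1,k},r_{2,k}>0$ and $w_k\ne0$.

By (12), (20) and (21), $\operatorname{Im}w_k^+=\omega\tau_k+O(t_k^2)$. Hence

$$\arg u_k\sim\frac{\omega}{\kappa k},\qquad\alpha_k\sim\frac\omega\kappa\log k.$$

The angles $\alpha_k$ tend to infinity with increments tending to zero, while $\zeta_k\to(0,0,1)$. This proves (ii).

Finally, consider a point of $\mathcal C$. The first two components of any element of $\nabla F+\nabla R-\partial H_0$ there are $w-e$ and $iw+e$, for some $|e|\le1$. Their sum is $(1+i)w\ne0$, which proves (iii). The last assertion follows from (11). ∎

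The finite length property of Theorem 2.1 is consequently not uniform in the smoothing parameter.

**Corollary 3.1.** *Fix $\gamma\in(0,2)$ and the corresponding starting point from Theorem 3.1. Let $(x_\ell^\delta)$ be generated from it by the same two-block cyclic algorithm on instance (7), with $\delta>0$. Then*

$$\lim_{\delta\to0}\sum_{\ell=0}^{+\infty}\|x_{\ell+1}^\delta-x_\ell^\delta\|=+\infty.$$

*Proof.* The map $(\delta,x)\mapsto g_\delta(x)$ is continuous at $(0,x)$ when $a\ne b$ and $w\ne0$. By Theorem 3.1(i) and induction, $x_\ell^\delta\to x_\ell^0$ for every $\ell$. The sequence $(x_\ell^0)$ has infinite length, and Fatou's lemma concludes the proof. ∎

**Remark 3.1.**

(i) Condition (10) covers cyclic block gradient descent on $G_0$ with any constant stepsize at most $1/8$. It also covers $\sigma=1$ with $(\mu_1,\mu_2,\mu_3)=(7,8,9/2)$. This choice is the coordinatewise form of Fienup's method: each complex unknown in turn exactly minimizes the regularized least squares criterion associated with the current phases.

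(ii) Viewed in $\mathbb C^3$, the cluster points differ by a global phase. Factoring out this phase gives a convergent sequence, but its limit is still noncritical.

### 3.4 Two convergent cases

The construction uses the continuum of phases available to a complex measurement. For a differentiable penalty, this is unavoidable.

**Proposition 3.1.** *Suppose that $\delta=0$, that $T$ is real, and that $I_n=\mathbb R$ and $\pi_n\ge2$ for every $n$.*

(i) *Every sequence generated by (2) has finite length.*

(ii) *There is such an instance, with $N=J=2$ and $S=1$, on which the cyclic algorithm with any constant $\gamma\in(0,2)$ converges to a noncritical point from a nonempty open set of starting points.*

*Proof.* (i) By Lemma 2.1, $(x_\ell)$ is bounded and $d_\ell\to0$. Whenever $j_\ell=j$, (5) reads

$$g_\ell^{(j)}=\nabla_jF(x_\ell)+\nabla R_j(x_{\ell+1}^{(j)})+\gamma_\ell^{-1}A_jd_\ell^{(j)}.$$

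Consecutive updates of block $j$ are at most $K$ iterations apart. By uniform continuity, the difference between the corresponding right-hand sides tends to zero.

Since $T$ is real, $g_\ell$ takes finitely many values. Hence $g_\ell^{(j)}$ is eventually equal to a constant $\overline g^{(j)}$ at the updates of block $j$. From then on, the iterates are those of Theorem 2.1 for $f=F-\langle\overline g,\cdot\rangle$. The function $f+R$ is coercive because $\pi_n\ge2$, so that theorem applies.

(ii) Take $T=(1,-1)$, $z=2$ and $R(x)=([x]_1+1)^2+([x]_2+1)^2$. Then $A=2\mathrm I$. Start from $(\lambda_0,\lambda_1)$ with

$$0<\lambda_1<\lambda_0<\frac{2+\gamma}{2-\gamma}\lambda_1.$$

As long as the updated coordinate is the larger one, the successive new coordinates obey

$$\lambda_{\ell+2}=\frac{(2-\gamma)\lambda_\ell+\gamma\lambda_{\ell+1}}{2+2\gamma}.$$

The differences $\lambda_\ell-\lambda_{\ell+1}$ obey the same recursion, and the first two are positive. All of them are therefore positive, so the recursion describes the whole trajectory.

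The coefficients are positive with sum $1/(1+\gamma)$, so $x_\ell\to0$. At the origin, the components of any element of $\nabla F+\nabla R-\partial H_0$ sum to $4$. Thus the origin is not critical. ∎

Both failures disappear if the phases are refreshed only once per sweep. The next statement includes the case $J=1$. Its proof adapts the primal-dual potential argument of [8], and we give it for comparison.

**Proposition 3.2.** *Let $\delta=0$ and use the cyclic rule. Modify (2) by keeping $g_\ell=g_{kJ}$ for $kJ\le\ell<(k+1)J$. Then the iterates have finite length and converge to a critical point.*

*Proof.* The function $H_0$ is the support function of the compact convex semi-algebraic set $\mathcal K=\partial H_0(0)$. Let $\Psi(x,g)=F(x)+R(x)-\langle g,x\rangle$ if $g\in\mathcal K$, and $\Psi(x,g)=+\infty$ otherwise. Then $\Psi(x,g)\ge G_0(x)$.

Write $\chi_k=x_{kJ}$, $h_k=g_{kJ}$, $\Psi_k=\Psi(\chi_{k+1},h_k)$ and $\beta_k=\|\chi_{k+1}-\chi_k\|$. Since $h_k$ minimizes $\Psi(\chi_k,\cdot)$, summing (6) over a sweep gives

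$$\Psi_k-\Psi_{k+1}\ge c\beta_{k+1}^2.$$

Hence $(\chi_k)$ is bounded and $\Psi_k$ decreases to a limit $\overline\Psi$.

The vector $\chi_k$ is normal to $\mathcal K$ at $h_k$. Together with (5), this gives

$$\operatorname{dist}(0,\partial\Psi(\chi_{k+1},h_k))=O(\beta_k).$$

Set $\Delta_k=(\Psi_k-\overline\Psi)^{1-\theta}-(\Psi_{k+1}-\overline\Psi)^{1-\theta}$. By (3) and concavity, $\beta_{k+1}^2\le C\beta_k\Delta_k$ for some $C$ and all large $k$. Thus $2\beta_{k+1}\le\beta_k+C\Delta_k$, and $(\beta_k)$ is summable.

Passing to the limit in (5), along a subsequence on which $h_k$ converges, shows that the limit is critical. ∎

## 4 Complexity with Smoothing

Let now $\delta>0$ and $f_\delta=F-H_\delta$. We measure criticality by the residual

$$\operatorname{res}(x)=\|x-\operatorname{prox}_R(x-\nabla f_\delta(x))\|.$$

Since $\operatorname{prox}_R$ is nonexpansive, $\operatorname{res}(x)\le\operatorname{dist}(0,\partial G_\delta(x))$. Let $\ell(\varepsilon)$ be the first index $\ell$ such that $\operatorname{res}(x_\ell)\le\varepsilon$, and let $\Gamma=G_\delta(x_0)-\min G_\delta$.

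**Theorem 4.1.** *Under Assumption 2.1, the following hold for Algorithm (2), with a constant $C$ depending only on $T$, $K$, $\underline\gamma$ and $\overline\gamma$.*

(i) *For all $\delta>0$ and $\varepsilon>0$,*

$$\ell(\varepsilon)\le K+C\Big(1+\frac{\|z\|_\infty}\delta\Big)\frac\Gamma{\varepsilon^2}.$$

(ii) *If $J=1$, then $\ell(\varepsilon)\le C\,\Gamma/\varepsilon^2$.*

(iii) *Let $\delta\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\gamma\in(0,2)$. Take $N=J=2$, $T=(1,-1)$, $z=1$, $R=\varepsilon\|\cdot\|_1$, the cyclic rule and $\gamma_\ell\equiv\gamma$. There is a starting point for which $\Gamma\le7$ and*

$$\ell(\varepsilon)>\frac1{2\delta\varepsilon^2}.$$

*Proof.* The constant $C$ may change from line to line.

(i) The function $H_\delta$ is convex, and its gradient is Lipschitz with constant $L=\|T\|^2\|z\|_\infty/\delta$. For such a function, [10, Thm. 2.1.5] gives

$$\|g_{\ell+1}-g_\ell\|^2\le2LB_\ell.$$

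With Lemma 2.1, this yields

$$\|d_\ell\|^2+\|\nabla f_\delta(x_{\ell+1})-\nabla f_\delta(x_\ell)\|^2\le C(1+L)\big(G_\delta(x_\ell)-G_\delta(x_{\ell+1})\big).\tag{22}$$

Let $\ell'$ be the last update of block $j$ in $\{\ell,\dots,\ell+K-1\}$. By (5), the vector

$$\nabla_jf_\delta(x_{\ell+K})-\nabla_jf_\delta(x_{\ell'})-\gamma_{\ell'}^{-1}A_jd_{\ell'}^{(j)}$$

belongs to $\nabla_jf_\delta(x_{\ell+K})+\partial R_j(x_{\ell+K}^{(j)})$. Telescope the gradient difference, apply the Cauchy-Schwarz inequality and (22), and sum over the $J\le K$ blocks. This gives

$$\operatorname{res}(x_{\ell+K})^2\le C(1+L)\big(G_\delta(x_\ell)-G_\delta(x_{\ell+K})\big).$$

Summing over $\ell=0,K,2K,\dots$ proves (i).

(ii) When $J=1$, (5) gives $x_{\ell+1}=\operatorname{prox}_R(x_{\ell+1}+p_\ell)$. By nonexpansiveness,

$$\operatorname{res}(x_\ell)\le2\|d_\ell\|+\|p_\ell+\nabla f_\delta(x_\ell)\|\le(2+\|A\|/\underline\gamma)\|d_\ell\|.$$

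The result follows from $\sum_\ell\|d_\ell\|^2\le\Gamma/c$.

(iii) Here $A=2\mathrm I$. Let $h>0$ be the unique solution of

$$\Big(\frac4\gamma-1\Big)h+\frac h{\sqrt{h^2+\delta^2}}=\varepsilon.$$

The second term is at most $\varepsilon\le1/2$, so $h\le2\varepsilon\delta\le1$.

Suppose that the updated coordinate equals $\lambda>2h$ and that the other one equals $\lambda-h$. The update replaces $\lambda$ by

$$\lambda-\frac\gamma2\Big(h-\frac h{\sqrt{h^2+\delta^2}}+\varepsilon\Big)=\lambda-2h.$$

The configuration is thus reproduced, shifted by $-h$, with the two coordinates exchanged.

Start from $(\lambda_0,\lambda_0-h)$ with $\lambda_0=4+1/\varepsilon$. For $\ell\le1/(2\delta\varepsilon^2)$, the coordinates of $x_\ell$ are $\lambda_0-\ell h$ and $\lambda_0-(\ell+1)h$, and both are at least $3$. The two components of $\nabla f_\delta(x_\ell)$ are opposite and have modulus at most $1$. Hence

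$$\operatorname{res}(x_\ell)=\|\nabla f_\delta(x_\ell)+(\varepsilon,\varepsilon)\|\ge\sqrt2\,\varepsilon.$$

Finally,

$$G_\delta(x)+\tfrac12\delta^2=\tfrac12\big((|Tx|^2+\delta^2)^{1/2}-1\big)^2+R(x)\ge0,$$

so $\Gamma\le\frac12+2\varepsilon\lambda_0\le7$. ∎

**Remark 4.1.** The data in (iii) do not depend on $\delta$; only the starting point does. By (ii), the one-block algorithm with the same metric, stepsize and starting point needs $O(\varepsilon^{-2})$ iterations. Splitting two variables into two blocks can therefore slow the method by a factor of order $1/\delta$.
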